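# A Short Proof of the Log-Condition-Number Guarantee for Data Pricing

Claude

*Autonomous unpublished manuscript*

> "The object of statistical methods is the reduction of data." [Fisher, 1922]
>
> — R. A. Fisher

**Abstract.** Why can a data seller collect nearly the first-best revenue without knowing what her buyer wants to predict? Ai, Lyu, Wang, Yang and Xu proved that in Bayesian linear regression their SVD mechanism is truthful and loses at most $\log\kappa$, where $\kappa$ is the condition number of the normalized data matrix. We reprove this theorem, for the same mechanism and under the same assumptions, from one scalar variance identity and two eigenvalue bounds. The identity also gives their first-best theorem for perfectly customized data. A separate short calculation finds the exact regret of the SVD mechanism, which never exceeds $\frac12\log\kappa$.

## 1 Introduction

A dataset is worth different amounts to buyers with different prediction tasks. Ai et al. [2024] measure this *instrumental value* by the information gained about the buyer's target, and ask how much of it a monopolist can collect when the target is private. They distinguish two sellers:

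- **[perfect customization]** one produces fresh labels in any requested direction;
- **[limited customization]** the other can only process records she already owns.

The first seller attains the first-best revenue (their Theorem 3), and the second comes within $\log\kappa$ of it (their Theorem 5). We take the latter as the main theorem. All theorem numbers and comparisons refer to the arXiv version.

### 1.1 Our Contributions

**A short proof of the main theorem.** The original proof obtains truthfulness from the Sherman–Morrison formula and a first-order condition on the sphere. For the revenue, it expands two posterior variances in the singular basis, using the Sherman–Morrison and Woodbury identities, and then estimates a quotient of three spectral sums. We need none of these steps. The mechanism sells one noisy measurement in the reported direction, so truthfulness reduces to $\langle x,z\rangle^2\le1$ for unit vectors. For the revenue, it suffices to compare the *lowest* price with the *highest* first-best value. The complete proof is Appendix B followed by Appendix C.2.

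**The companion theorems.** The same lemma handles perfect customization, without the gradient calculation and path integral used originally. We also give direct proofs of the Bregman characterization of data value, the bandit corollary, and the impossibility of zero regret. The main proof uses none of these.

**The exact regret.** We compute the regret of the SVD mechanism for every data matrix of full column rank. It is at most $\log\frac{\kappa+1}{2\sqrt\kappa}$, the best possible bound for this mechanism in terms of $\kappa$.

### 1.2 Related Works

**Valuing information:** Frankel and Kamenica [2019] characterize coupled measures of information and uncertainty on finite state spaces. Appendix A is the classical supporting-hyperplane argument found there and in the theory of scoring rules [Savage, 1971]. We claim no new idea in that part.

**Selling Gaussian data:** The model, both mechanisms and Theorems 1–3 below are due to Ai et al. [2024], whose proof of the main theorem is the only earlier one we know. From it we keep the identity $L^TX=I$ and the reduction of truthfulness to showing that each product is valued most by its intended buyer.

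Segura-Rodriguez [2021] shows, in a quadratic-loss model, that it is optimal to sell linear statistics with independent noise. Li et al. [2025] show that scalar Gaussian experiments suffice for a seller who knows the state. They also characterize full surplus extraction by comparing each type's length with the projections of the other types onto it. Our Lemma 1 is the same kind of comparison. Here it always succeeds, because information gain ignores the length of the type.

The calculation of the exact regret uses the standard chord method for Kantorovich-type inequalities [Furuta et al., 2005].

## 2 The Instrumental Value of Data and its Bregman Form

Fix a context $x$ and a model $y=f_\beta(x)+\epsilon$. A *decision problem* consists of a utility $u(a,y)$ and a choice of optimal action $a^*(q)$ for each belief $q$ about $\beta$. Throughout this section, expectations are assumed finite. Write
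$$U_q(\beta)=\mathbb E_\epsilon\,u(a^*(q),f_\beta(x)+\epsilon),\qquad \langle h,p\rangle=\int h\,dp .$$
The value of data that move the prior $q$ to the posterior $p$, and the cost of uncertainty, are
$$\mathtt{val}(p,q)=\langle U_p-U_q,p\rangle,\qquad \mathtt{cost}(q)=\mathbb E_{\beta\sim q}\,\mathtt{val}(\delta_\beta,q).$$
Such functions are called *valid*. A valid value and a valid cost are *coupled* if one decision problem produces both.

**Theorem 1** (Ai et al., Theorem 1). *A valid $\mathtt{val}$ and a valid $\mathtt{cost}$ are coupled if and only if*
$$\mathtt{val}(p,q)=\mathtt{cost}(q)-\mathtt{cost}(p)+\langle h_q,p-q\rangle \tag{1}$$
*for a choice of supergradients $h_q$ of $\mathtt{cost}$.*

A supergradient at $q$ is a function $h_q$ of $\beta$ that makes the right side of (1) nonnegative for all $p$. Any choice works in the "if" direction. In the other direction, the choice at a kink of $\mathtt{cost}$ is dictated by how $a^*$ breaks ties.

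## 3 The Canonical Valuation of a Single Measurement

From now on $\beta\sim\mathcal N(0,I_d)$. A buyer of private type $x\neq0$ values data $D$ at
$$\mathtt V(D;x)=\mathbb E\left[\frac12\log\frac{\operatorname{Var}\langle x,\beta\rangle}{\operatorname{Var}(\langle x,\beta\rangle\mid D)}\right].$$
Rescaling $x$ does not change this value. As in Ai et al., we therefore take types and reports to be unit vectors, so the numerator is $1$.

A *mechanism* answers a report $z$ with data $D_z$ at price $t(z)$, giving type $x$ the utility $\mathtt V(D_z;x)-t(z)$. It is *incentive compatible* (IC) if $z=x$ maximizes this utility for every $x$. It is *individually rational* (IR) if truthful utility is always nonnegative.

**Definition 1.** A *measurement* in the unit direction $z$ with precision $\tau\ge0$ is a random variable $\sqrt\tau\,\langle z,\beta\rangle+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $\beta$.

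**Lemma 1.** *Let $\tau(\cdot)\geq0$ be any function. Answer each report $z$ with a measurement in direction $z$ with precision $\tau(z)$, at price $\frac12\log(1+\tau(z))$. This mechanism is IC and IR, and every truthful buyer pays exactly his value.*

## 4 Pricing Data Production with Single Measurements

A label for the feature vector $z$ is $\langle z,\beta\rangle$ plus independent $\mathcal N(0,\sigma(z)^2)$ noise, with $\sigma(z)>0$. Each setting below specifies a first-best revenue $F(x)$. The *regret* of an IC and IR mechanism is $\sup_x\,(F(x)-t(x))$.

### 4.1 Perfect Customization: Reaching the First Best

The seller can produce $n$ labels in any direction. The benchmark $F(x)$ is the value to type $x$ of $n$ labels in direction $x$.

**Theorem 2** (Ai et al., Theorem 3). *Selling $n$ labels in the reported direction $z$ at price $\frac12\log(1+n/\sigma(z)^2)$ is IC and IR, and has zero regret.*

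### 4.2 Limited Customization: Pricing Existing Records

Now the seller owns $n$ records $(x_i,y_i)$ with public features. Divide each record by $\sigma(x_i)$. The normalized data satisfy
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),$$
and the benchmark is $F(x)=\mathtt V(Y;x)$. Let $m$ and $M$ be the smallest and largest eigenvalues of $A=X^TX$, and let $\kappa=\sqrt{M/m}$. If $m=0$, the $\log\kappa$ guarantee is vacuous, so the following mechanism is defined for $m>0$.

> **The SVD Mechanism** [Ai et al., 2024]
>
> **Input:** a report $z$.
>
> 1. Take a singular value decomposition $X=U\begin{bmatrix}S\\0\end{bmatrix}W$, and set $L=U\begin{bmatrix}S^{-1}\\0\end{bmatrix}W$.
> 2. Set $b=Lz/\|Lz\|$.
>
> **Output:** the record $(b^TX,\,b^TY)$, at price $t(z)=-\frac12\log\big(z^T(I+X^Tbb^TX)^{-1}z\big)$.

**Theorem 3** (Main theorem; Ai et al., Theorem 5). *The SVD mechanism is IC and IR, and its regret is at most*
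$$\frac12\log\frac{1+M}{1+m}\le\log\kappa .$$

The released number is a rescaled least-squares estimate of $\langle z,\beta\rangle$. It is a measurement with precision at least $m$, while the whole dataset supplies precision at most $M$ in any direction. This comparison ignores the buyer's type. Keeping track of the type gives the exact answer.

**Proposition 1** (Exact regret). *The regret of the SVD mechanism equals the left side of*
$$\frac12\log\frac{(1+m)(1+M)}{(1+\sqrt{mM})^2}\ \le\ \log\frac{\kappa+1}{2\sqrt\kappa}\ \le\ \frac12\log\kappa .$$
*The first inequality is an equality when $mM=1$.*

We finish with the question of when regret can be avoided.

**Corollary 1.** *If every possible type is an eigenvector of $A$, then some IC and IR mechanism has zero regret. Here $A$ may be singular.*

This covers both special cases in Ai et al. For isotropic data, $A$ is a multiple of $I$. For multi-armed bandits, $A$ is diagonal and the types are coordinate vectors. The next statement is a precise form of their Theorem 4.

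**Proposition 2.** *Suppose the types form a nonempty open subset of the unit sphere, and the seller may release any randomized function of $Y$. An IC and IR mechanism with zero regret exists if and only if $m=M$.*

## 5 Conclusion and Discussion

Both mechanisms of Ai et al. amount to selling one measurement at the highest value any buyer assigns to it. Our proof also shows that the $\log\kappa$ guarantee needs no customization. By (2) below, every type accepts the whole dataset at the posted price $\frac12\log(1+m)$, and this already meets the bound of Theorem 3. Proposition 1 measures how much the SVD mechanism improves on that price. What is the least regret among *all* IC and IR mechanisms for a given $X$? We leave this question open.

## References

R. Ai, B. Lyu, Z. Wang, Z. Yang and H. Xu. An instrumental value for data production and its application to data pricing. arXiv:2412.18140, 2024. Also in *ICML 2025*, PMLR 267:822–856.

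R. A. Fisher. On the mathematical foundations of theoretical statistics. *Philosophical Transactions of the Royal Society A*, 222:309–368, 1922.

A. Frankel and E. Kamenica. Quantifying information and uncertainty. *American Economic Review*, 109(10):3650–3680, 2019.

T. Furuta, J. Mićić Hot, J. Pečarić and Y. Seo. *Mond–Pečarić Method in Operator Inequalities*. Element, Zagreb, 2005.

A. A. Li, R. Ravi, K. Singh, Z. Yi and W. Zhang. How to sell high-dimensional data optimally. arXiv:2510.15214, 2025.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

C. Segura-Rodriguez. Selling data. Working paper, 2021.

---

# Appendix

## A Omitted Proof in Section 2

### A.1 Proof of Theorem 1

Suppose one decision problem produces both functions. Set $h_q(\beta)=U_{\delta_\beta}(\beta)-U_q(\beta)$. Then
$$\mathtt{cost}(q)=\langle h_q,q\rangle,\qquad \mathtt{val}(p,q)=\langle h_q-h_p,p\rangle,$$
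which together give (1). Optimality of $a^*(p)$ gives $\mathtt{val}(p,q)\ge0$, so $h_q$ is a supergradient.

Conversely, assume (1). Put $p=\delta_\beta$ and average over $\beta\sim q$. A valid cost vanishes at point masses, and the linear term averages to zero. Hence $\mathtt{cost}(q)=\mathbb E_{\beta\sim q}\mathtt{val}(\delta_\beta,q)$, so the problem that produces $\mathtt{val}$ also produces $\mathtt{cost}$. $\square$

## B Omitted Proof in Section 3

### B.1 Proof of Lemma 1

Jointly Gaussian scalars $Z,T$ with $\operatorname{Var}T>0$ satisfy $\operatorname{Var}(Z\mid T)=\operatorname{Var}Z-\operatorname{Cov}(Z,T)^2/\operatorname{Var}T$. For a measurement $T$ in direction $z$ with precision $\tau$, this reads
$$\operatorname{Var}(\langle x,\beta\rangle\mid T)=1-\frac{\tau\langle x,z\rangle^2}{1+\tau}\ \ge\ \frac1{1+\tau},$$
with equality when $x=z$. Thus $\mathtt V(T;x)\le\frac12\log(1+\tau)$, with equality when $x=z$. Every report gives utility at most zero, and the truthful report gives exactly zero. $\square$

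## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 2

The posterior depends on the labels only through their sum, and $\sum_i y_i/(\sigma(z)\sqrt n)$ is a measurement in direction $z$ with precision $n/\sigma(z)^2$. By Lemma 1 the mechanism is IC and IR, and type $x$ pays his value, which is $F(x)$. $\square$

### C.2 Proof of Theorem 3

**Incentives.** Put $\tau=\|Lz\|^{-2}$. Since $L^TX=I$, we have $b^TX=\sqrt\tau\,z^T$. Since $\|b\|=1$,
$$b^TY=\sqrt\tau\,\langle z,\beta\rangle+b^T\epsilon$$
is a measurement in direction $z$ with precision $\tau$. The matrix $I+X^Tbb^TX=I+\tau zz^T$ multiplies $z$ by $1+\tau$, so $t(z)=\frac12\log(1+\tau)$. Lemma 1 gives IC and IR.

**Revenue.** The largest singular value of $L$ is $1/\sqrt m$. Hence $\tau\ge m$, and every price is at least $\frac12\log(1+m)$.

Given $Y$, the density of $\beta$ is proportional to $\exp(-\frac12\|\beta\|^2-\frac12\|Y-X\beta\|^2)$, so its covariance is $(I+A)^{-1}$. Therefore
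$$F(x)=-\tfrac12\log\big(x^T(I+A)^{-1}x\big)\in\big[\tfrac12\log(1+m),\ \tfrac12\log(1+M)\big]. \tag{2}$$
Subtracting the price gives
$$F(x)-t(x)\le\frac12\log\frac{1+M}{1+m}\le\frac12\log\frac Mm=\log\kappa.\qquad\square$$

### C.3 Proof of Proposition 1

Fix a type $x$. Since $L^TL=A^{-1}$, its precision satisfies $1/\tau=x^TA^{-1}x$. Every eigenvalue $a$ of $A$ satisfies
$$\frac{(1+m)(1+M)}{1+a}-\Big(1+\frac{mM}{a}\Big)=\frac{(a-m)(M-a)}{a(1+a)}\ge0 .$$
Average this inequality, using as weights the squared coordinates of $x$ in an orthonormal eigenbasis, and multiply by $1+\tau$. By (2) and the AM–GM inequality,
$$(1+m)(1+M)\,e^{-2(F(x)-t(x))}\ \ge\ (1+\tau)\Big(1+\frac{mM}{\tau}\Big)\ \ge\ (1+\sqrt{mM})^2 .$$
If $m=M$, both steps are equalities. Otherwise, choose $x$ with weight only on the eigenvalues $m$ and $M$, in the ratio $\sqrt m:\sqrt M$. Then $\tau=\sqrt{mM}$, and again both steps are equalities. This proves the formula for the regret.

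Finally, $(1+\sqrt{mM})^2\ge4\sqrt{mM}$, with equality when $mM=1$. Hence
$$\frac{(1+m)(1+M)}{(1+\sqrt{mM})^2}=1+\frac{(\sqrt M-\sqrt m)^2}{(1+\sqrt{mM})^2}\le\frac{(\kappa+1)^2}{4\kappa}\le\kappa.\qquad\square$$

### C.4 Proof of Corollary 1

Let $Az=az$. If $a>0$, release $(Xz)^TY/\sqrt a$, and if $a=0$, release independent standard Gaussian noise. In both cases this is a measurement in direction $z$ with precision $a$. Lemma 1 lets the seller charge $\frac12\log(1+a)$. This equals $F(z)$ by (2), whose derivation did not require $m>0$. $\square$

### C.5 Proof of Proposition 2

If $m=M$, apply Corollary 1. Conversely, take an IC and IR mechanism with zero regret. Let
$$\mu=\mathbb E[\beta\mid Y],\qquad B=\operatorname{Cov}\mu=I-(I+A)^{-1}.$$
The residual $\beta-\mu$ is independent of $(Y,D_z)$, so
$$\operatorname{Var}(\langle z,\beta\rangle\mid D_z)=1-z^TBz+\operatorname{Var}(\langle z,\mu\rangle\mid D_z).$$
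Zero regret and IR give
$$-\tfrac12\log(1-z^TBz)=F(z)\le t(z)\le\mathtt V(D_z;z).$$
Together these force $\operatorname{Var}(\langle z,\mu\rangle\mid D_z)=0$ almost surely. Thus $D_z$ determines $\langle z,\mu\rangle$, the price is $F(z)$, and every truthful utility is zero.

We claim that each type $z$ is an eigenvector of $B$. If $z^TBz=0$, then $Bz=0$, since $B$ is positive semidefinite. Otherwise, linear prediction from $\langle z,\mu\rangle$ gives, for every type $x$,
$$\mathbb E\operatorname{Var}(\langle x,\beta\rangle\mid D_z)\le1-\frac{(x^TBz)^2}{z^TBz}.$$
By Jensen's inequality and IC, the left side is at least $e^{-2\mathtt V(D_z;x)}\ge e^{-2t(z)}=1-z^TBz$. Hence $x^TBz\le z^TBz$ for all types $x$. So $z$ is a local maximum of the linear function $x\mapsto x^TBz$ on the sphere, and $Bz$ is parallel to $z$.

Finitely many proper subspaces cannot cover a nonempty open subset of the sphere. Therefore $B$ is a multiple of $I$, and so is $A$. $\square$
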